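# THE WORST-CASE RATE OF INCREMENTAL RANK-ONE APPROXIMATION TO LOW-RANK TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeatedly subtracting a best rank-one approximation decomposes a matrix of rank $F$, or an orthogonally decomposable tensor of rank $F$, in $F$ steps. For a general real tensor of order $r$ and rank $F$, the standard estimate is $O(F^{r-1})$ steps per digit of accuracy. We prove that this exponent is sharp for every fixed $r\ge3$. For all large $F$ there is a real tensor of rank at most $F$ on which the procedure needs $F^{r-1-o(1)}$ steps per digit, however ties are broken. The result concerns the asymptotic rate: it applies to relative tolerances below $\exp(-2F^{r-1})$. Without the rank constraint, we obtain $d\times\cdots\times d$ tensors that need $d^{r-1}$ steps per digit, up to a power of $\log d$, at every tolerance below a constant depending only on $r$.

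**Key words.** rank-one approximation, deflation, tensor rank, greedy algorithm, rate of convergence

**AMS subject classifications.** 15A69, 41A25, 65F99

## 1. Introduction of the problem.

The simplest way to approximate a tensor $A$ by a sum of rank-one tensors is to find the terms one at a time:

$$R_0=A,\qquad R_n=R_{n-1}-(\text{a best rank-one approximation of }R_{n-1}). \tag{1.1}$$

Approximation is in the Frobenius norm $\|\cdot\|$. A best approximation need not be unique, and we call any sequence satisfying (1.1) a *run* of $A$. The procedure is known as incremental rank-one approximation, or deflation. It is also the basic form of the greedy tensor product methods for high-dimensional equations [1, 9].

For matrices, (1.1) computes the singular value decomposition (SVD). Zhang and Golub [21] proved that it also recovers the terms of an orthogonally decomposable tensor; see [13] for a perturbation analysis. They suggested that it may remain useful for other tensors, although it is no longer optimal. Much is now known about the failure of optimality [7, 20]. A step can increase the rank [19], and decompositions by successive critical rank-one approximations have been studied through their orthogonality patterns [16].

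Less is known about the cost of this failure. The residuals converge linearly, at a rate controlled by the best rank-one approximation ratio of the space [15]; see also [1, 3]. A tensor of order $r$ and rank $F$ fits in an $F\times\cdots\times F$ array, and this gives

$$\|R_n\|^2\le\bigl(1-F^{-(r-1)}\bigr)^n\|A\|^2. \tag{1.2}$$

The ratio behind (1.2) has the right order of magnitude for a single step on an unrestricted array [8, 12], and the worst ratio for rank two is known exactly [5]. These results do not say whether a run can remain slow. Nor do they say whether low rank helps. Tensors of rank $F$ form a family with only $O(F^2)$ parameters among the $F^r$ entries, and one might expect about $F$ steps per digit for them. Sharp rates are known for the pure greedy algorithm with general dictionaries [4, 6], but the lower bounds rely on designing the dictionary, which is fixed here.

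We show that, in the worst case, low rank does not improve the exponent in (1.2). For fixed $r\ge3$ and large $F$, Theorem 5.5 gives a real tensor of rank at most $F$ such that every run satisfies

$$\|R_n\|\ge\exp\Bigl(-F^{r-1}-\frac{n}{F^{r-1-o(1)}}\Bigr)\|A\|\qquad(n\ge0). \tag{1.3}$$

Thus the worst asymptotic convergence factor is $1-F^{-(r-1)+o(1)}$. To our knowledge, this was not known even for unrestricted $F\times\cdots\times F$ arrays. We treat that case in Theorem 5.2.

The proof determines the runs exactly. Section 2 gives two criteria for recognizing best rank-one approximations. Section 3 constructs a tensor of constant size that reproduces itself, at a smaller scale, under deflation. Section 4 shows that nearly $F^{r-1}$ copies of it can share the same space without interacting, provided that they carry sufficiently random signs. We have no useful rank bound for such a signed sum. In Section 5 we therefore make the algorithm produce the signs itself, starting from a low-rank tensor, by computing the SVDs of Jordan blocks.

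All tensors are real, and $r\ge3$ is fixed. Constants, including those in $O(\cdot)$, depend only on $r$. We write $\log$ for the logarithm to base two.

## 2. Best rank-one terms of a sum.

For $w=(w_1,\ldots,w_r)$, write $A(w)=\langle A,w_1\otimes\cdots\otimes w_r\rangle$. We call $w$ a *unit tuple* if each $w_k$ is a unit vector. The spectral norm $\|A\|_\sigma$ is the maximum of $|A(w)|$ over unit tuples. The best rank-one approximations of $A$ are the tensors $A(w)\,w_1\otimes\cdots\otimes w_r$ at the maximizers [21]. Hence

$$\|R_n\|^2=\|R_{n-1}\|^2-\|R_{n-1}\|_\sigma^2 .$$

For completeness we recall the proof of (1.2). A tensor of rank at most $F$ lies in a product of subspaces of dimension at most $F$. If it is nonzero, its maximizers lie in those subspaces, so all residuals lie in the same product. In orthonormal bases a residual $R$ has at most $F^{r-1}$ fibers in the first mode, and each has norm at most $\|R\|_\sigma$. Therefore $\|R\|_\sigma^2\ge F^{-(r-1)}\|R\|^2$.

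DEFINITION 2.1. *A tensor $C$ is normal to $t=x_1\otimes\cdots\otimes x_r$ if $C(w)=0$ whenever $w_k=x_k$ for at least $r-1$ values of $k$. Two rank-one tensors are two-orthogonal if their factors are orthogonal in at least two modes.*

Two-orthogonal tensors are normal to each other; see [16, 20]. Normality only makes a term a critical point, while we need global maximizers. The first criterion applies when one part of a sum is dominant.

LEMMA 2.2. *Let $B\in X_1\otimes\cdots\otimes X_r$, where the $X_k$ are subspaces. Suppose that $C(w)=0$ whenever $w_k\in X_k$ for at least $r-1$ values of $k$, and that $\|C\|_\sigma<2^{-r-1}\|B\|_\sigma$. Then $B+C$ and $B$ have the same best rank-one approximations.*

*Proof.* For a unit tuple write $w_k=w_k'+w_k''$, with $w_k'\in X_k$ and $w_k''\perp X_k$. Put $s=\max_k\|w_k''\|$. Every nonzero term in the multilinear expansion of $C(w)$ contains at least two of the $w_k''$. Thus

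$$|(B+C)(w)|\le(1-s^2/2)\|B\|_\sigma+2^rs^2\|C\|_\sigma .$$

This is less than $\|B\|_\sigma$ if $s>0$. If $s=0$, then $C(w)=0$. □

The second criterion applies to many terms of nearly equal size. From now on, let $\delta=2^{-3r-15}$.

LEMMA 2.3. *Let $t_j$ be a finite nonempty family of pairwise two-orthogonal rank-one tensors with unit factors. Assume that, in each of the first three modes, the factors of distinct terms have inner product at most $\delta$ in absolute value. Let*

$$T=\sum_ja_jt_j+C,\qquad 1-\delta\le a_j\le1,$$

*where $C$ is normal to every $t_j$. Suppose that*

$$|T(w)|\le\delta+\max_j|t_j(w)|^{1/3}\tag{2.1}$$

*for all unit tuples. Then the best rank-one approximations of $T$ are exactly the terms $a_jt_j$ with largest $a_j$.*

*Proof.* We have $\langle T,t_j\rangle=a_j$, so a maximizer $w$ satisfies $|T(w)|\ge\max_ja_j\ge1-\delta$. By (2.1), some $t_j=x_1\otimes\cdots\otimes x_r$ has $|t_j(w)|\ge1-6\delta$. Let $w_k''$ be the component of $w_k$ orthogonal to $x_k$, and let $s=\max_k\|w_k''\|$. Then $s^2\le12\delta$.

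Expand $T(w)$ according to the set $I$ of modes in which $w_k''$ is used.

- The term with $I=\emptyset$ is at most $a_j(1-s^2/2)$ in absolute value.
- Terms with $|I|=1$ vanish, by normality.
- If $|I|=2$, normalize the arguments. Then $t_j$ vanishes on them. One of the first three arguments is $\pm x_k$, so every other $t_i$ has absolute value at most $\delta$. By (2.1), the term is at most $(\delta+\delta^{1/3})s^2$.
- Terms with $|I|\ge3$ are at most $2s^3$, since $\|T\|_\sigma\le2$.

It follows that

$$|T(w)|\le a_j-s^2\bigl[a_j/2-2^r(\delta+\delta^{1/3}+7\sqrt\delta)\bigr].$$

The bracket is positive. Hence $s=0$ and $a_j$ is largest. □

## 3. A special pair of orthogonally decomposable tensors.

Let $\theta=\delta/8$ and $q=\theta^{-2}$, so that $q$ is a power of two. Index the standard basis $e_v$ of $\mathbb R^q$ by the finite field $\mathbb F_q$. A second orthonormal basis consists of the characters

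$$\chi_\xi=\theta\sum_v(-1)^{\operatorname{Tr}(\xi v)}e_v\qquad(\xi\in\mathbb F_q).$$

Choose $\alpha\in\mathbb F_q\setminus\{0,1\}$ and put $\beta=1+\alpha$. The third order tensors

$$U=\sum_ve_v\otimes e_{\alpha v}\otimes e_{\beta v},\qquad V=\sum_\xi\chi_\xi\otimes\chi_\xi\otimes\chi_\xi$$

are both orthogonally decomposable.

By orthogonality of characters, the entries of $V$ equal $\theta$ on the Latin square

$$\Gamma=\{\gamma\in\mathbb F_q^3:\gamma_1+\gamma_2+\gamma_3=0\}$$

and vanish elsewhere. Distinct elements of $\Gamma$ differ in at least two coordinates. The support of $U$ lies in $\Gamma$, and $V-\theta U$ vanishes on that support. Therefore $V-\theta U$ is normal to each term of $U$.

In the other direction, $\alpha+\beta=1$ gives

$$U(\cdot,\chi_\xi,\chi_\xi)=\theta^2\sum_v(-1)^{\operatorname{Tr}(\xi v)}e_v=\theta\chi_\xi .$$

The same holds in the other two modes, because $1+\beta=\alpha$ and $1+\alpha=\beta$. Thus $U-\theta V$ is normal to each term of $V$. Define

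$$E_0=\frac{U-\theta V}{1-\theta^2},\qquad E_1=\frac{V-\theta U}{1-\theta^2}.$$

The entries of $E_0$ are $1$ on the support of $U$ and $-\theta^2/(1-\theta^2)$ on the rest of $\Gamma$. We collect these facts as follows.

LEMMA 3.1. *We have*$$E_0=U-\theta E_1,\qquad E_1=V-\theta E_0 .$$

*The tensor $E_1$ is normal to every term of $U$, and $E_0$ is normal to every term of $V$. Moreover $\|E_0\|=\|E_1\|\ge1$, and $E_0$ is supported on $\Gamma$, with entries $|E_0(\gamma)|\le1$.*

Removing the terms of $U$, and then suitably scaled terms of $V$, takes $E_0$ to $\theta^2E_0$. The support property gives a second, finite decomposition of $E_0$ into two-orthogonal terms. We will use both.

## 4. Signed Latin hypercubes.

Let $m$ be a large integer, and set

$$\Omega=(\mathbb F_2^m)^{r-1},\qquad N=|\Omega|=2^{(r-1)m}.$$

Write the elements of $\Omega$ as $\omega=(\omega_2,\ldots,\omega_r)$, and define $\omega_1=\omega_2+\cdots+\omega_r$. Any $r-1$ of $\omega_1,\ldots,\omega_r$ determine $\omega$. Let $\nu(\omega)\in\{0,\ldots,N-1\}$ be the integer whose binary digits are $\omega$, and put

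$$a(\omega)=(1-\delta/N)^{\nu(\omega)}\in[1-\delta,1].$$

A *tail* is a set of the form $\{\omega:\nu(\omega)\ge j\}$. We use the parameters

$$\eta=m^{-4r},\qquad p=\lceil2\eta^{-2}\ln(2N)\rceil,\qquad K=2^mpm^2 .$$

There are linear functionals $\psi_1,\ldots,\psi_p$ on $\Omega$ for which the unit vectors $\phi(\omega)=p^{-1/2}\bigl((-1)^{\psi_i(\omega)}\bigr)_{i\le p}$ satisfy

$$|\langle\phi(\omega),\phi(\omega')\rangle|\le\eta\qquad(\omega\ne\omega').\tag{4.1}$$

This is the usual existence statement for small-bias spaces [14]. For random functionals, Hoeffding's inequality bounds the failure probability for each of the $N-1$ nonzero differences by $2e^{-p\eta^2/2}\le1/N$.

### 4.1. Signs from short tables.

We need highly independent signs on $\Omega$ that are products of a few table entries. The method is that of Siegel's hash functions [18], but our table addresses must be linear in $\omega$. We build them from field multiplication, a standard universal hash family in the sense of [2].

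LEMMA 4.1. *For large $m$ there are linear maps $h_1,\ldots,h_L:\Omega\to\mathbb F_2^{m'}$, with*

$$\log L=O(\sqrt m\log m),\qquad m\le m'\le m+O(\sqrt m\log m),$$

*that have the following properties.*

(i) *If $\omega$ and $\omega'$ differ in exactly one of the components $\omega_2,\ldots,\omega_r$, then $h_t(\omega)\ne h_t(\omega')$ for every $t$.*

(ii) *For every nonempty $S\subset\Omega$ with $|S|\le K$, some $h_t$ takes some value exactly once on $S$.*

(iii) *$h_L(\omega)=\omega_1$, padded with zeros.*

*Proof.* Let $b=\lceil\sqrt{(r-1)m}\,\rceil$. Embed $\Omega$ linearly in $(\mathbb F_{2^b})^b$, and denote the blocks of $\omega$ by $\omega^{(j)}$. Take a nonzero $\rho\in\mathbb F_{2^b}$ and integers $0\le k_j\le b$ with

$$\sum_{j=1}^bk_j\le\log K+b\log(2b).$$

To these data associate the linear map that lists the first $k_j$ bits of $\rho\,\omega^{(j)}$ for each $j$. There are at most $L_0=2^b(b+1)^b$ such maps.

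We first show that they satisfy (ii). Start with $S_0=S$. Partition $S_{j-1}$ by the value of the $j$th block, let $B_j$ be the number of classes, and let $S_j$ be a smallest class. Then $S_b=\{\omega\}$ for some $\omega$, and $\prod_jB_j\le K$. The choice $k_j=\min(b,\lceil\log(bB_j)\rceil)$ is therefore admissible.

An element discarded at stage $j$ differs from $\omega$ in block $j$ by one of $B_j-1$ nonzero field elements. For a uniformly random nonzero $\rho$, a given difference is sent to zero with probability at most $1/(bB_j)$. (The probability is zero if $k_j=b$.) The sum of all these probabilities is less than one. Hence some map separates $\omega$ from the rest of $S$.

Now let $m'=\lceil\log K+b\log(2b)+\log(rL_0)\rceil$. For large $m$ this is at most $\dim\Omega$. Replace each map by a surjection onto $\mathbb F_2^{m'}$ whose kernel is contained in the old kernel. Then compose all the maps with one uniformly random automorphism of $\Omega$. Both operations preserve (ii). The probability that (i) fails is at most $L_0(r-1)2^{m-m'}<1$, so we can fix an automorphism for which (i) holds. Finally, append the map in (iii), which also satisfies (i). □

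Given tables $c_t:\mathbb F_2^{m'}\to\{-1,1\}$, define

$$s(\omega)=\prod_{t=1}^Lc_t(h_t(\omega)).\tag{4.2}$$

Suppose that all table entries are independent uniform signs. By (ii), the product of the $s(\omega)$ over any nonempty set of at most $K$ points has mean zero. The moments of $\sum_\omega z_\omega s(\omega)$ up to order $K$ thus agree with those for independent signs. For even $\ell\le K$, the $\ell$th moment is at most $\ell^{\ell/2}\|z\|_2^\ell$, and so

$$\Pr\Bigl(\bigl|\sum_\omega z_\omega s(\omega)\bigr|>e\sqrt\ell\,\|z\|_2\Bigr)\le e^{-\ell}.\tag{4.3}$$

### 4.2. A uniform estimate.

Define

$$y_k(\omega)=e_{\omega_k}\otimes\phi(\omega)\in\mathbb R^{2^m}\otimes\mathbb R^p,\qquad y_\omega=y_1(\omega)\otimes\cdots\otimes y_r(\omega).$$

The next lemma says that a signed sum of these $N$ tensors is large only near one of its terms.

LEMMA 4.2. *For large $m$ the tables can be chosen so that, for every nonempty tail $S$ and every unit tuple $w$,*

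$$\Bigl|\sum_{\omega\in S}a(\omega)s(\omega)y_\omega(w)\Bigr|\le\frac\delta4+\max_{\omega\in S}|y_\omega(w)|^{1/3}.\tag{4.4}$$

The proof uses chaining in a maximum norm, in the manner of [17]. We need the following case of the dual Sudakov inequality [10, Section 3.3]. If $x_1,\ldots,x_N$ are unit vectors, then the Euclidean unit ball can be covered by $\exp(Ct^{-2}\log(2N))$ balls of radius $t$ in the seminorm $\max_i|\langle\cdot,x_i\rangle|$, where $C$ is an absolute constant.

*Proof.* Put $u=m^{-2}$ and write $w_k=\sum_ie_i\otimes w_k[i]$. Call the block $w_k[i]$ *light* if its norm is at most $u$, and *heavy* otherwise.

*Terms with at most one light block.* Let $H$ be the set of $\omega\in S$ for which at most one of the blocks $w_k[\omega_k]$ is light. Each mode has at most $u^{-2}$ heavy blocks, so $|H|\le ru^{-2(r-1)}$. By (4.1), the Gram matrix of $(y_k(\omega))_{\omega\in H}$ has norm at most $1+\eta|H|\le1+rm^{-4}$. Hölder's inequality gives

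$$\sum_{\omega\in H}|y_\omega(w)|^{2/3}\le\prod_{k=1}^3\Bigl(\sum_{\omega\in H}\langle w_k,y_k(\omega)\rangle^2\Bigr)^{1/3}\le1+rm^{-4}.$$

Thus $H$ contributes at most $rm^{-4}+\max_{\omega\in S}|y_\omega(w)|^{1/3}$ to (4.4).

*Reduction for the other terms.* Let $Z(w)$ denote the signed sum in (4.4). Split each $w_k$ into its heavy and light parts and expand $Z$. The terms outside $H$ form at most $2^r$ values of $Z$, each with at least two arguments having only light blocks.

Fix a set $I$ of at least two modes. Let $W_k$ be the Euclidean unit ball if $k\notin I$. If $k\in I$, let $W_k$ be the subset of that ball on which all blocks are light. Put $W=\prod_kW_k$. It suffices to show that, with positive probability,

$$\sup_{w\in W}|Z(w)|=O(m^{-1/2})\tag{4.5}$$

simultaneously for all $I$ and $S$.

*A variance bound.* For $w\in W$ and any mode $k$, we claim that

$$\sum_\omega\prod_{j\ne k}\langle w_j,y_j(\omega)\rangle^2\le u^2+\eta\le4u^2.\tag{4.6}$$

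Choose $k'\in I\setminus\{k\}$ and a third mode $k''\notin\{k,k'\}$. Set $\pi_\omega=\prod_{j\ne k,k''}\|w_j[\omega_j]\|^2$. The mode $k'$ gives $\pi_\omega\le u^2$.

Fix $i$ and restrict to the points with $\omega_{k''}=i$. On this set $\sum_\omega\pi_\omega\le1$, because $r-1$ indices determine $\omega$. By (4.1), the Gram matrix of the vectors $\sqrt{\pi_\omega}\,\phi(\omega)$ has norm at most $\max\pi_\omega+\eta\sum\pi_\omega\le u^2+\eta$. Hence

$$\sum_{\omega:\,\omega_{k''}=i}\pi_\omega\langle w_{k''}[i],\phi(\omega)\rangle^2\le(u^2+\eta)\|w_{k''}[i]\|^2 .$$

Summing over $i$ proves (4.6).

Define $|x|_k=\max_\omega|\langle x,y_k(\omega)\rangle|$. Changing one argument at a time and using (4.6), we obtain

$$\Bigl(\sum_\omega\bigl(y_\omega(w)-y_\omega(w')\bigr)^2\Bigr)^{1/2}\le2u\sum_k|w_k-w_k'|_k\qquad(w,w'\in W).\tag{4.7}$$

*Chaining.* For $1\le j\le rm$, choose a maximal $2^{-j}$-separated subset of each $W_k$ in $|\cdot|_k$, and let $\mathcal N_j$ be the product of these subsets. Let $\mathcal N_0=\{0\}$. The dual Sudakov inequality and the Euclidean volume bound in dimension $2^mp$ give

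$$\log|\mathcal N_j|=O(\mu_j),\qquad\mu_j=m\min(4^j,2^mp).$$

Take $\ell_j=C_1\mu_j$, where $C_1$ is a large even constant. For large $m$ we have $\ell_j\le K$.

Consider pairs $w\in\mathcal N_j$ and $w'\in\mathcal N_{j-1}$ with $|w_k-w_k'|_k\le3\cdot2^{-j}$ for all $k$. By (4.3) and (4.7), each such pair satisfies

$$|Z(w)-Z(w')|\le6er\,u\,2^{-j}\sqrt{\ell_j}=O(u\sqrt m),$$

except with probability $e^{-\ell_j}$. There are $rm$ levels, $N$ tails, and at most $2^r$ sets $I$. Since $\mu_j\ge m$, a sufficiently large $C_1$ makes the total failure probability less than one.

Fix tables for which no failure occurs, and approximate any $w\in W$ at each level. The increments sum to $O(um^{3/2})=O(m^{-1/2})$. By (4.7) and the Cauchy–Schwarz inequality, the error at the last level is at most $2ru\sqrt N\,2^{-rm}$. This proves (4.5). □

We fix these tables for the rest of the paper.

## 5. Tensors with slow convergence.

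### 5.1. A self-reproducing residual.

By an *embedding* of third order tensors we mean a linear map of the form

$$x_1\otimes x_2\otimes x_3\mapsto P_1x_1\otimes P_2x_2\otimes P_3x_3\otimes z_4\otimes\cdots\otimes z_r,$$

where the $P_k$ are linear isometries and the $z_k$ are unit vectors. Its $k$th *range* is the range of $P_k$, or the span of $z_k$. Embeddings preserve norms and normality. Our model embeddings of $(\mathbb R^q)^{\otimes3}$ are

$$Y_\omega(x_1\otimes x_2\otimes x_3)=s(\omega)\bigotimes_{k=1}^3\bigl(x_k\otimes y_k(\omega)\bigr)\otimes\bigotimes_{k=4}^ry_k(\omega).$$

LEMMA 5.1. *Let $\widetilde Y_\omega$, $\omega\in\Omega$, be embeddings of $(\mathbb R^q)^{\otimes3}$ into a tensor space whose modes contain those of the model. Assume the following.*

(a) *For $\omega\ne\omega'$, the ranges are orthogonal in at least two modes. In each of the first three modes, unit vectors from the two ranges have inner product at most $\eta$ in absolute value.*

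(b) *$\|\widetilde Y_\omega(t)-Y_\omega(t)\|=O(N^{-2})$, uniformly over $\omega$ and unit rank-one tensors $t$.*

*Put $\Phi=\sum_\omega a(\omega)\widetilde Y_\omega$. For large $m$, every run of $\Phi(E_0)$ satisfies*

$$R_{iqN}=(-\theta)^i\,\Phi(E_{i\bmod2})\qquad(i\ge0).$$

*Also, $\|\Phi(E_0)\|=\|\Phi(E_1)\|\ge1$.*

*Proof.* The last assertion follows from Lemma 3.1, since the images of distinct embeddings are orthogonal.

Let $t_1,\ldots,t_q$ be the terms of $U$, or those of $V$, and put $t_{\omega,v}=\widetilde Y_\omega(t_v)$. For tails $S_1,\ldots,S_q$, not all empty, let

$$D=\sum_v\sum_{\omega\in S_v}a(\omega)t_{\omega,v}.$$

We claim that, for unit tuples,

$$|D(w)|\le\frac\delta2+\max_{v,\ \omega\in S_v}|t_{\omega,v}(w)|^{1/3}.\tag{5.1}$$

First take the model embeddings, and write $\mu=\max|t_{\omega,v}(w)|$. For $k\le3$, the $k$th factors of the $t_v$ form an orthonormal basis of $\mathbb R^q$. Project $w_k$ to the model space and expand it in this basis, with vector coefficients $w_{k,v}$. Put $\pi_v=\prod_{k\le3}\|w_{k,v}\|$. By Lemma 4.2 and homogeneity, the part of $D(w)$ indexed by $v$ is at most $\pi_v\delta/4+\pi_v^{2/3}\mu^{1/3}$ in absolute value. Hölder's inequality gives $\sum_v\pi_v\le\sum_v\pi_v^{2/3}\le1$. Thus (5.1) holds for the model with $\delta/4$ in place of $\delta/2$.

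By (b), passing to $\widetilde Y_\omega$ changes the left side by $O(N^{-1})$ and the cube root by $O(N^{-2/3})$. This proves (5.1).

In particular, $\Phi(U)$ and $\Phi(V)$ have spectral norm at most two. Hence $\|\theta\Phi(E_i)\|_\sigma\le4\theta=\delta/2$ for $i=0,1$.

Now write $\Phi(E_0)=\Phi(U)-\theta\Phi(E_1)$, and take the $t_v$ to be the terms of $U$. By (a) and Lemma 3.1, the $t_{\omega,v}$ are pairwise two-orthogonal, and $\Phi(E_1)$ is normal to all of them. In the first three modes, factors of distinct terms have inner product at most $\eta\le\delta$ in absolute value. By (5.1), Lemma 2.3 applies to every tensor $D-\theta\Phi(E_1)$.

Each step therefore removes a remaining term $a(\omega)t_{\omega,v}$ with smallest $\nu(\omega)$. Whichever $v$ is chosen, the remaining index sets are again tails. After $qN$ steps the residual is $-\theta\Phi(E_1)$. The same argument, with $V$ in place of $U$, applies to the next $qN$ steps, and induction completes the proof. □

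The model embeddings satisfy (a) and (b), and their modes have dimension at most $q2^mp$. Given a large $d$, take the largest $m$ with $q2^mp\le d$. Then $N\ge d^{r-1}/(\log d)^{O(1)}$. Residual norms are nonincreasing, so Lemma 5.1 gives $\|R_n\|\ge\theta^{1+n/(qN)}\|R_0\|$. We have proved the following.

THEOREM 5.2. *Fix $r\ge3$. There are constants $\theta,C>0$ such that, for all large $d$, some nonzero tensor $A\in(\mathbb R^d)^{\otimes r}$ satisfies*

$$\|R_n\|\ge\theta\exp\bigl(-n(\log d)^C/d^{\,r-1}\bigr)\|A\|$$

*for every run and every $n\ge0$.*

### 5.2. Producing the signs.

The tensor of Theorem 5.2 involves the product (4.2) of all $L$ tables. We now construct a tensor in which each entry involves at most one table. The mechanism is a familiar property of a nearly singular Jordan block. Its last singular term is concentrated in a corner, and the sign of that term depends on all the signs along the superdiagonal.

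Let $M=3L$ and $\zeta=N^{-2}$. Let $J=\zeta I-\Sigma$, where $\Sigma$ is the $M\times M$ matrix with ones on the superdiagonal and zeros elsewhere. Write its SVD as

$$J=\sum_{j=1}^M\sigma_jf_jg_j^T,\qquad\sigma_1>\cdots>\sigma_M>0 .$$

The singular values are distinct because $J^TJ$ is an unreduced tridiagonal matrix. By Weyl's inequality, $|\sigma_j-1|\le\zeta$ for $j<M$. In the operator norm,

$$\zeta^MJ^{-1}=\sum_{k=0}^{M-1}\zeta^{M-1-k}\Sigma^k=e_1e_M^T+O(\zeta).$$

The singular terms with $j<M$ contribute $O(\zeta^M)$ to the left side. Consequently

$$\sigma_M=\zeta^M(1+O(\zeta)),\qquad f_Mg_M^T=e_Me_1^T+O(\zeta).\tag{5.2}$$

The second estimate also holds in the Frobenius norm, since the difference has rank at most two.

We will also use

$$J'=J(J^TJ-\sigma_M^2I)=\sum_{j<M}\sigma_j'f_jg_j^T,\qquad\sigma_j'=\sigma_j(\sigma_j^2-\sigma_M^2).$$

For $j<M$, the numbers $\sigma_j'$ decrease strictly and lie in $[1/2,2]$. The matrix $J'$ has the singular vectors of $J$, but omits the last term. Both matrices are banded:

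$$J_{ll'}=J'_{ll'}=0\quad\text{unless }l-1\le l'\le l+2.\tag{5.3}$$

For $1\le l\le M$, define the partial products

$$s_l(\omega)=\prod_{1\le t\le l/3}c_t(h_t(\omega)).$$

Thus $s_1=1$ and $s_M=s$. Define isometries on $\mathbb R^q\otimes\mathbb R^M$ by

$$P_\omega(x\otimes e_l)=s_l(\omega)\,x\otimes e_l\otimes e_{h_{\lceil l/3\rceil}(\omega)}\otimes\phi(\omega),$$

$$Q_\omega(x\otimes e_l)=s_l(\omega)\,x\otimes e_l\otimes y_2(\omega).$$

Enlarge the third mode $\mathbb R^q$ by new orthonormal vectors $z_\gamma$, one for each $\gamma\in\Gamma$. Let $\iota_\omega$ be the embedding

$$\iota_\omega(x\otimes x'\otimes z)=P_\omega x\otimes Q_\omega x'\otimes\bigl(z\otimes y_3(\omega)\bigr)\otimes\bigotimes_{k=4}^ry_k(\omega).$$

These embeddings have property (a) of Lemma 5.1. If $\omega$ and $\omega'$ differ in two of the components $\omega_2,\ldots,\omega_r$, the ranges are orthogonal in those two modes. If they differ in just one, the ranges are orthogonal in that mode and, by Lemma 4.1(i), in the first mode. The inner product bound follows from the factor $\phi(\omega)$.

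For an $M\times M$ matrix $X$ and a vector $z$ in the enlarged third mode, write

$$[X,z]_\gamma=\sum_{l,l'}X_{ll'}\,(e_{\gamma_1}\otimes e_l)\otimes(e_{\gamma_2}\otimes e_{l'})\otimes z .$$

Number the elements of $\Gamma$ by $\kappa(\gamma)\in\{1,\ldots,q^2\}$, and set

$$\kappa(\omega,\gamma)=q^2\nu(\omega)+\kappa(\gamma),\qquad\Lambda=2^{r+5}q^2NM .$$

Our tensor is

$$A=\sum_{\omega\in\Omega}\sum_{\gamma\in\Gamma}\iota_\omega\Bigl(a(\omega)E_0(\gamma)\,[J,e_{\gamma_3}]_\gamma+\Lambda^{\kappa(\omega,\gamma)}[J',z_\gamma]_\gamma\Bigr).\tag{5.4}$$

The large multiples of $J'$ will force the algorithm to remove every singular term except the last. We first check the rank.

LEMMA 5.3. *The tensor (5.4) has rank at most $6q^2Mp^r2^{m'}\le2^{m+O(\sqrt m\log m)}$.*

*Proof.* Split $A$ into pieces by fixing $\gamma$, one of the at most $6M$ nonzero entries of $J$ or $J'$, and a coordinate of $\phi$ in each of the $r$ modes. There are at most $6q^2Mp^r$ pieces.

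Suppose that the fixed entry is $(l,l')$, and put $t=\lceil l/3\rceil$. By (5.3), both $l$ and $l'$ lie between $3t-3$ and $3t+2$. Hence $s_l(\omega)s_{l'}(\omega)=c(h_t(\omega))$, where $c$ is either $c_t$ or the constant one. After deleting zero coordinates, the piece therefore has the form

$$\sum_\omega b(\omega)\,c(h_t(\omega))\;e_{h_t(\omega)}\otimes e_{\omega_2}\otimes\cdots\otimes e_{\omega_r}.$$

Here $b(\omega)$ is a constant times a character of $\Omega$ times an exponential of $\nu(\omega)$. In particular, it is a product of functions of the individual components $\omega_2,\ldots,\omega_r$.

The entry of this piece at $(i,\omega_2,\ldots,\omega_r)$ equals

$$2^{-m'}\sum_{\xi\in\mathbb F_2^{m'}}c(i)(-1)^{\xi\cdot i}\;b(\omega)(-1)^{\xi\cdot h_t(\omega)} .$$

Since $h_t$ is linear, each summand is a product of functions of the separate indices. The piece thus has rank at most $2^{m'}$. □

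### 5.3. Convergence rate.

Define

$$\widetilde Y_\omega(x_1\otimes x_2\otimes x_3)=\iota_\omega\bigl((x_1\otimes f_M)\otimes(x_2\otimes g_M)\otimes x_3\bigr).$$

These embeddings inherit property (a) from the $\iota_\omega$. To check (b), identify the first two model spaces with the coordinate subspaces given by $l=M$ and $l'=1$. Replacing $f_Mg_M^T$ by $e_Me_1^T$ turns $\widetilde Y_\omega$ into $Y_\omega$, because $s_Ms_1=s$ and $h_L(\omega)=\omega_1$. Thus (b) follows from (5.2), and Lemma 5.1 applies to $\Phi=\sum_\omega a(\omega)\widetilde Y_\omega$.

LEMMA 5.4. *Every run of (5.4) reaches $\sigma_M\Phi(E_0)$ after $n_0=q^2N(M-1)$ steps.*

*Proof.* Inserting the SVDs of $J$ and $J'$ in (5.4) gives

$$A=\sum_{\omega,\gamma}B_{\omega,\gamma}+\sigma_M\Phi(E_0),$$

where

$$B_{\omega,\gamma}=\sum_{j<M}\iota_\omega\Bigl((e_{\gamma_1}\otimes f_j)\otimes(e_{\gamma_2}\otimes g_j)\otimes\bigl(a(\omega)E_0(\gamma)\sigma_je_{\gamma_3}+\Lambda^{\kappa(\omega,\gamma)}\sigma_j'z_\gamma\bigr)\Bigr).$$

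Expanding $E_0$ into its entries, we regard $A$ as a sum of $q^2NM$ rank-one terms indexed by $(\omega,\gamma,j)$. The terms with $j=M$ make up $\sigma_M\Phi(E_0)$.

We show by induction that the terms with $j<M$ are removed one at a time, in decreasing order of $\kappa(\omega,\gamma)$ and then in increasing order of $j$. Let $(\omega,\gamma)$ be the current pair, and write $\kappa=\kappa(\omega,\gamma)$. Let $B$ be the remaining part of $B_{\omega,\gamma}$, and let $C$ be the rest of the residual.

The terms of $B$ have orthonormal first factors $x_j$ and orthonormal second factors $x_j'$. Their norms $\lambda_j$ decrease strictly, and

$$|B(w)|\le\sum_j\lambda_j|\langle x_j,w_1\rangle|\,|\langle x_j',w_2\rangle| .$$

By the Cauchy–Schwarz inequality, the first remaining term is the unique best rank-one approximation of $B$. Also, $\|B\|_\sigma\ge\Lambda^\kappa/2$.

Let $X_k$ be the span of the $k$th factors of $B$. Every term of $C$ is orthogonal to $X_k$ in at least two modes:

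- For a different $\omega$, this is property (a) of the $\iota_\omega$.
- For the same $\omega$ and a different $\gamma$, the two elements of $\Gamma$ differ in two coordinates, and the vectors $z_\gamma$ are orthogonal to one another and to $\mathbb R^q$.
- For the same pair and $j=M$, the first two modes are orthogonal.

Each term of $C$ has norm at most $2+2\Lambda^{\kappa-1}\le4\Lambda^{\kappa-1}$. Therefore

$$\|C\|_\sigma\le4q^2NM\Lambda^{\kappa-1}=2^{-r-3}\Lambda^\kappa\le2^{-r-2}\|B\|_\sigma .$$

Lemma 2.2 completes the induction. □

We can now prove the main result.

THEOREM 5.5. *Fix $r\ge3$. There is a constant $C$ such that, for all large $F$, some nonzero real tensor $A$ of order $r$ and rank at most $F$ has the following property. With*

$$\varepsilon_F=C\,\frac{\log\log F}{\sqrt{\log F}},$$

*every run of $A$ satisfies*

$$\|R_n\|\ge\exp\Bigl(-F^{r-1}-\frac n{F^{\,r-1-\varepsilon_F}}\Bigr)\|A\|\qquad(n\ge0).\tag{5.5}$$

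*Consequently, taking the supremum over all runs of real order $r$ tensors of rank at most $F$,*

$$\sup\ \limsup_{n\to\infty}\|R_n\|^{1/n}=1-F^{-(r-1)+o(1)}\qquad(F\to\infty).$$

*Proof.* By Lemma 5.3, the rank of (5.4) is at most $G(m)=2^{m+C_0\sqrt m\log m}$ for some constant $C_0\ge1$. Choose the largest $m$ with $G(m)\le F$. Then

$$F^{r-1}2^{-O(\sqrt{\log F}\log\log F)}\le N\le F^{r-1}2^{-\sqrt m\log m}.\tag{5.6}$$

By Lemmas 5.4 and 5.1, every run has

$$R_{n_0+iqN}=\sigma_M(-\theta)^i\,\Phi(E_{i\bmod2}).$$

Take $i=\lceil n/(qN)\rceil$. Since residual norms are nonincreasing, $\|R_n\|\ge\sigma_M\theta^{1+n/(qN)}$.

For large $m$ we have $M\le N$ and $\sigma_M\ge N^{-2M}/2$. Also, $\|A\|\le\Lambda^{q^2N+1}$ and $\log\Lambda=O(m)$. It follows that

$$\|R_n\|\ge\exp\bigl(-O(Nm)-O(n/N)\bigr)\|A\| .$$

Together with (5.6), this gives (5.5). The last assertion follows from (5.5) and (1.2). □

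For a relative tolerance $\tau\le\exp(-2F^{r-1})$, the tensor of Theorem 5.5 thus needs at least $\frac12F^{r-1-\varepsilon_F}\ln(1/\tau)$ steps. By (1.2), no tensor of rank $F$ needs more than $\lceil2F^{r-1}\ln(1/\tau)\rceil$ steps.

The construction uses exact identities, but its conclusion is stable over any fixed number of steps. After an orthogonal change of coordinates, we may regard $A$ as an element of $(\mathbb R^F)^{\otimes r}$.

COROLLARY 5.6. *For each $n$, the tensor $A$ of Theorem 5.5 has a neighborhood in $(\mathbb R^F)^{\otimes r}$, depending on $n$, on which every run satisfies (5.5) at step $n$ with an additional factor $1/2$. This neighborhood contains tensors of rank $F$ whose factors are linearly independent in every mode.*

*Proof.* Otherwise there are tensors tending to $A$ with runs that violate the bound. Pass to a subsequence along which the first $n$ subtracted terms converge. By continuity of the spectral norm, the limits are the first $n$ steps of a run of $A$. This contradicts (5.5). For the second assertion, write $A$ as a sum of $F$ terms, allowing zero terms, and perturb the factors. □

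Tensors with linearly independent factors have a unique decomposition, which can be computed by matrix methods [11]. The slow convergence is therefore not caused by nonuniqueness or by the absence of an exact decomposition.

## 6. Conclusions.

For real tensors of fixed order $r\ge3$ and rank at most $F$, the worst asymptotic cost of incremental rank-one approximation is $F^{r-1-o(1)}$ steps per digit. This holds even when every rank-one problem is solved globally and ties are broken in the most favorable way. In the worst case, the rank gives no better exponent than the dimensions of the smallest array containing the tensor. The $F$-step behavior of the orthogonally decomposable case does not extend to general low-rank tensors, even as a bound on the number of steps per digit.

Our low-rank examples are very badly scaled. Their slow phase begins only after the residual has decreased by a factor exponentially small in a power of $F$, so Theorem 5.5 gives no information at ordinary floating point tolerances. We have not determined the worst cost at such tolerances, or for random tensors of rank $F$. It also remains to decide whether the factor $F^{o(1)}$ can be removed, and whether the same exponent occurs for symmetric tensors.
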